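\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calK}{\mathcal K}
\newcommand{\calE}{\mathcal E}
\newcommand{\calO}{\mathcal O}
\newcommand{\calP}{\mathcal P}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}
\newcommand{\HS}{\mathfrak S_2}
\newcommand{\Bh}{\mathcal B_{\rm hist}}
\newcommand{\Lt}{\widetilde{\mathcal L}}
\DeclareMathOperator{\Ran}{Ran}
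\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\title{Protected Compensation without Whitening or Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Wang's weighted compensation theorem splits the Gram operator of a protected two-block system into an old part and a compensated part. We prove it by writing one Riesz vector in two orthogonal components. The argument constructs no whitened coordinates and solves no minimum-norm problem. It also applies when the cost couples the blocks. The same vector gives the exact budget image. Two refinements of the Gram formula also admit simpler proofs. For the covariant cubic cost, one change of variables and one convexity inequality replace the analysis of the Lagrange system, and covariance requires no calculation. For the history-weighted residual, one orthogonality test replaces a regularization limit. All these results are proved under their original hypotheses and with their full conclusions.
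\end{abstract}

\section{Introduction}\label{sec:intro}
A new control may disturb a protected output as long as an old control cancels the disturbance. The cancellation has a cost and a response of its own. For an old block $x$ and a new block $y$, a protected action with response $D$ solves
\begin{equation}\label{eq:blocks}
 Cx+By=0,\qquad Hx+\Psi y=D .
\end{equation}
Wang \cite[Theorems~3.1 and~3.2]{wang} determines the set $\calA_b$ of responses available at quadratic cost at most $b$. Its Gram operator and support function are
\begin{equation}\label{eq:main}
 G=G_0+\Lambda W_{\calE}^{-1}\Lambda^*,\qquad
 h_{\calA_b}(z)=\sqrt{b\langle z,Gz\rangle}.
\end{equation}
That paper labels no single result as its main theorem. We take this to be~\eqref{eq:main}, the one theorem displayed in its introduction, and prove it in Section~\ref{sec:linear}. Its abstract and synthesis also feature two refinements, the cubic correction to the minimum cost \cite[Theorem~4.4]{wang} and the history-weighted residual \cite[Theorem~6.9]{wang}. Sections~\ref{sec:cubic} and~\ref{sec:history} prove these too. We do not treat the other results of \cite{wang}.

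\paragraph{From one vector to the cost of a response.}
The proof in \cite{wang} whitens the old block, solves a minimum-norm problem there, and transports the solution back. It then parametrizes the protected pairs, whitens both parameters, and multiplies the resulting row operator by its adjoint. We start inside the protected space. Its orthogonal splitting, which is part of the statement and so common to both proofs, comes from the projection $(x,y)\mapsto y$. The two terms of $Gz$ are then the responses of the two components of a single vector $u_z$.

Table~\ref{tab:steps} lists the steps removed. The original linear proof is already short, and the saving there lies in the number of constructions. The largest saving is in the nonlinear theorem.

\begin{table}[ht]
\centering\small
\caption{Steps of the earlier proofs and their replacements.}\label{tab:steps}
\begin{tabularx}{\linewidth}{@{}p{0.17\linewidth}YY@{}}
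\toprule
Conclusion & Argument in \cite{wang} & Argument here\\
\midrule
Splitting & Whitened pseudoinverse and its minimum-norm property & Inverse of a coordinate projection\\
Gram formula & Two further whitenings and a row operator & Equation~\eqref{eq:riesz} on each summand\\
Cubic cost and uniqueness & Local right inverse, multiplier rule, multiplier bound, inversion of the bordered system, stationary branch, conditioning lemma & One local inverse and inequality~\eqref{eq:convex}\\
Covariance & Cancellation of two chain-rule terms & Uniqueness of Taylor coefficients\\
History infimum & Regularized inverse, strong convergence, passage to the Hilbert--Schmidt norm & One orthogonality test\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Mathematical connections.}
The closest earlier proofs are those of \cite{wang} and of its Euclidean predecessor \cite[Theorem~5.3]{hidden}. An operator of the form $W_{\calE}$ also occurs in formulas for the pseudoinverse of a partitioned operator, which go back to Cline \cite{cline}. The weighted version \cite[Theorem~3.3]{xu} uses additional closed-range hypotheses and a longer block computation.

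The devices used below are classical, and the contribution is their application to these theorems. The splitting is Arens's decomposition of a closed linear relation into its multivalued and operator parts \cite{arens}. Testing an equation on a parametrized kernel is the null-space method \cite{benzi}. The proof of the budget formula is a standard argument in the manner of Douglas \cite{douglas}, included for completeness. The change of variables in Section~\ref{sec:cubic} comes from the usual proof of the submersion theorem, and elimination of constraints is a known alternative to multipliers \cite{gigena}. That a first-order minimizer determines the minimum through third order is the first nontrivial case of Wigner's $2n+1$ rule \cite{king,cances}. The rank bound in Section~\ref{sec:history} is Schmidt's approximation theorem \cite{schmidt}, proved by Fan's argument \cite{fan}. No result of \cite{wang,hidden} is assumed.

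\paragraph{Notation and cost metrics.}
Spaces are real Hilbert spaces, and a star denotes the adjoint for the reference inner products. A \emph{metric} is a bounded coercive self-adjoint operator $M$. Every metric has a bounded inverse, and $\langle u,v\rangle_M=\langle u,Mv\rangle$ is an equivalent inner product.

Let $\calK$ be a closed subspace of the action space and $\bar H$ a bounded response map into $\calO$. The \emph{protected Gram} $G$ is the product of $\bar H|_{\calK}$ with its adjoint for the cost inner product. Denote that adjoint by $z\mapsto u_z$. Thus $u_z\in\calK$ is the Riesz vector defined by
\begin{equation}\label{eq:riesz}
 \langle u_z,u\rangle_M=\langle z,\bar Hu\rangle\quad(u\in\calK),
 \qquad\text{and}\qquad Gz=\bar Hu_z .
\end{equation}
Two substitutions match our notation with that of \cite{wang}. First, $M^{-1/2}P_{M^{1/2}\calK}M^{-1/2}\bar H^*z$ solves~\eqref{eq:riesz}, so $G=\bar HM^{-1/2}P_{M^{1/2}\calK}M^{-1/2}\bar H^*$. Second, for $d\in\Ran C$ we write $C_{M_X}^\dagger d$ for the unique solution of $Cx=d$ that is $M_X$-orthogonal to $\ker C$. Putting $x=M_X^{-1/2}w$ turns this into the definition of $M_X^{-1/2}(CM_X^{-1/2})^\dagger d$.

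\section{Weighted compensation and the budget image}\label{sec:linear}
Let $C:\calX\to\calP$, $B:\calY\to\calP$, $H:\calX\to\calO$ and $\Psi:\calY\to\calO$ be bounded, with $\Ran C$ closed. Fix a metric $M=M_X\oplus M_Y$ and put
\[
 \calK=\ker[C\ B],\qquad \bar H=[H\ \Psi],\qquad
 K_0=\ker C,\qquad \calE=B^{-1}(\Ran C).
\]
With the inclusions $\iota_0:K_0\to\calX$ and $\iota_E:\calE\to\calY$, set
\[
 T=C_{M_X}^\dagger B\iota_E,\quad
 \Lambda=\Psi\iota_E-HT,\quad
 M_0=\iota_0^*M_X\iota_0,\quad
 W_{\calE}=\iota_E^*M_Y\iota_E+T^*M_XT .
\]

\begin{theorem}[Compensated Gram; {\cite[Theorem~3.1]{wang}}]\label{thm:gram}
The subspace $\calE$ is closed, the operators $M_0$ and $W_{\calE}$ are boundedly invertible, and
\begin{equation}\label{eq:split}
 \calK=(K_0\oplus\{0\})\oplus_M\{(-Ty,y):y\in\calE\}.
\end{equation}
The protected Gram is
\begin{equation}\label{eq:gram}
 \boxed{G=G_0+\Lambda W_{\calE}^{-1}\Lambda^*,\qquad
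 G_0=H\iota_0M_0^{-1}\iota_0^*H^*.}
\end{equation}
\end{theorem}
\begin{proof}
The projection $(x,y)\mapsto y$ maps $\calK$ onto $\calE$ with kernel $K_0\oplus\{0\}$. It therefore maps the $M$-orthogonal complement of this kernel in $\calK$ bijectively onto $\calE$. Continuity of $B$ makes $\calE$ closed, so the inverse map $F$ is bounded by the bounded inverse theorem. The first coordinate of $Fy$ solves $Cx=-By$ and is $M_X$-orthogonal to $K_0$, so $Fy=(-Ty,y)$. This gives~\eqref{eq:split}, together with $W_{\calE}=F^*MF$ and $\Lambda=\bar HF$. Since $\|Fy\|\ge\|y\|$, the operator $W_{\calE}$, like $M_0$, inherits coercivity from $M$.

Now write $u_z=(k,0)+Fy$. On the two summands of~\eqref{eq:split}, equation~\eqref{eq:riesz} reads
\[
 M_0k=\iota_0^*H^*z,\qquad W_{\calE}y=\Lambda^*z .
\]
Substitution in $Gz=\bar Hu_z=Hk+\Lambda y$ gives~\eqref{eq:gram}.
\end{proof}
Appendix~\ref{app:charts} records the whitened and Euclidean ways of writing~\eqref{eq:gram} that complete the statement in \cite{wang}.

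\begin{remark}[Coupled costs and nonclosed range]\label{rem:coupled}
The block form of $M$ served only to identify the first coordinate of $F$. Closedness of $\Ran C$ served only to make $\calE$ closed. For any metric on $\calX\oplus\calY$ with upper left block $M_X$, the same proof therefore gives
\[
 G=G_0+(\bar HF)(F^*MF)^{-1}(\bar HF)^*
\]
whenever $\calE$ is closed. In \cite[Proposition~10.2]{wang}, a coupled cost is handled by an additional Schur-complement whitening.
\end{remark}

\begin{theorem}[Budget image; {\cite[Theorem~3.2]{wang}}]\label{thm:budget}
For $b\ge0$, the set $\calA_b=\{\bar Hu:u\in\calK,\ \|u\|_M^2\le b\}$ is convex and weakly compact, $\calA_0=\{0\}$, and
\begin{equation}\label{eq:support}
 \boxed{h_{\calA_b}(z):=\sup_{D\in\calA_b}\langle z,D\rangle=\sqrt{b\langle z,Gz\rangle}.}
\end{equation}
For two systems with the same output space and any $b>0$, one has $\calA_b\subseteq\calA_b'$ exactly when $G\preceq G'$, and $\calA_b=\calA_b'$ exactly when $G=G'$. If $\calO$ is finite dimensional and $\bar H\calK=\calO$, the least cost of a response $D$ is $\langle D,G^{-1}D\rangle$.
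\end{theorem}
\begin{proof}
The first three properties pass from the Hilbert ball to its bounded linear image. By~\eqref{eq:riesz}, $\|u_z\|_M^2=\langle z,Gz\rangle$. Cauchy--Schwarz, with equality along $u_z$, gives~\eqref{eq:support}.

Conversely, suppose $|\langle z,D\rangle|\le\sqrt b\,\|u_z\|_M$ for every $z$. Then $u_z\mapsto\langle z,D\rangle$ is a well-defined linear functional of norm at most $\sqrt b$. Its Riesz vector $u$ in the closure of $\{u_z:z\in\calO\}$ satisfies $\|u\|_M^2\le b$ and $\bar Hu=D$. Hence
\[
 \calA_b=\{D:\langle z,D\rangle^2\le b\langle z,Gz\rangle\text{ for all }z\}.
\]
With~\eqref{eq:support}, this proves the inclusion criterion. The equality criterion follows because Grams are self-adjoint.

In the surjective finite-dimensional case, $u_z=0$ forces $z=0$, so $G\succ0$. For $z=G^{-1}D$, the action $u_z$ has response $D$ and cost $\langle D,G^{-1}D\rangle$. By~\eqref{eq:riesz}, any other protected action with response $D$ differs from $u_z$ by a vector $M$-orthogonal to it.
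\end{proof}

\section{Cubic cost and nonlinear separation}\label{sec:cubic}
A curved constraint becomes linear in suitable coordinates. The cost remains strictly convex near the origin, so existence, uniqueness and the error bound all follow from a convex problem on an affine slice.

Let $\Phi=(p,r)$ and $c$ be $C^3$ near the origin of a finite-dimensional action space. Assume that $\Phi(0)=0$, that $J=D\Phi(0)=[C;H]$ is onto, and that $c(0)=0$, $Dc(0)=0$ and $M=\tfrac12D^2c(0)\succ0$. Let $G$ be the Gram~\eqref{eq:riesz} of $H$ on $\ker C$. For a target $D$ define
\[
 \eta_D=(JM^{-1}J^*)^{-1}(0,D),\qquad v_D=M^{-1}J^*\eta_D,
\]
\[
 \chi(D)=\tfrac16D^3c(0)[v_D,v_D,v_D]-\langle\eta_D,D^2\Phi(0)[v_D,v_D]\rangle .
\]

\begin{theorem}[Covariant cubic cost; {\cite[Theorem~4.4]{wang}}]\label{thm:cubic}
Fix a sufficiently small closed action ball. For small $D$, the cost $c$ has exactly one minimizer in this ball subject to $\Phi(u)=(0,D)$, and the minimum is
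\begin{equation}\label{eq:cubic}
 \boxed{E(D)=\langle D,G^{-1}D\rangle+\chi(D)+o(\|D\|^3).}
\end{equation}
If $c$ differs from its cubic Taylor polynomial by $O(\|u\|^4)$, the error in~\eqref{eq:cubic} is $O(\|D\|^4)$. The form $\chi$ is unchanged when $c$ and $\Phi$ are both pulled back by a $C^3$ change of action coordinates fixing the origin. If $c(u)=d_g(0,u)^2$ for a smooth Riemannian metric $g$, then $\chi(D)=-\langle\eta_D,(\nabla d\Phi)_0[v_D,v_D]\rangle$, where the source carries the Levi--Civita connection and the target is flat.
\end{theorem}
\begin{proof}
Write $v=v_D$ and $\eta=\eta_D=(\eta_p,\eta_r)$, so that $Jv=(0,D)$ and $Mv=J^*\eta$. Then $v\in\ker C$ and $\langle v,u\rangle_M=\langle\eta_r,Hu\rangle$ on $\ker C$. Thus $v$ is the Riesz vector $u_{\eta_r}$, and $G\eta_r=D$. As $D$ is arbitrary, $G$ is invertible and $\langle v,Mv\rangle=\langle D,G^{-1}D\rangle$.

Choose a linear $S$ with $JS=I$. The map $\Theta(u)=u+S(\Phi(u)-Ju)$ satisfies $\Theta(0)=0$, $D\Theta(0)=I$ and $J\Theta=\Phi$. Its local $C^3$ inverse $\zeta$ therefore obeys
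\[
 \Phi(\zeta(w))=Jw,\qquad \zeta(w)=w+O(\|w\|^2).
\]
The function $f=c\circ\zeta$ is $C^3$ with $Df(0)=0$ and $D^2f(0)=2M$. On a small closed ball $V$ about zero there are thus constants $\mu,\kappa>0$ with $D^2f\succeq2\mu I$ and $\|\nabla f(w)-2Mw\|\le\kappa\|w\|^2$.

For small $D$, the compact convex slice $\{w\in V:Jw=(0,D)\}$ contains $v$. The strictly convex function $f$ has exactly one minimizer $v+h$ on it. Since $\langle Mv,h\rangle=\langle\eta,Jh\rangle=0$,
\begin{equation}\label{eq:convex}
 0\ge f(v+h)-f(v)\ge\mu\|h\|^2-\kappa\|v\|^2\|h\|\ge-\frac{\kappa^2}{4\mu}\|v\|^4 .
\end{equation}
In particular $\|h\|\le\kappa\|v\|^2/\mu$, so $\zeta(v+h)\to0$ as $D\to0$. On any fixed neighborhood of zero inside $\zeta(V)$, this point is therefore the unique constrained minimizer for small $D$, and $E(D)=f(v)+O(\|D\|^4)$.

It remains to evaluate $f(v)$. Write $\zeta(v)=v+e$ with $e=O(\|v\|^2)$. From $\Phi(v+e)=Jv$ we get $2Je=-D^2\Phi(0)[v,v]+O(\|v\|^3)$. If $\rho(u)=o(\|u\|^3)$ is the error of the cubic Taylor polynomial of $c$, then
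\[
 f(v)=c(v+e)=\langle v,Mv\rangle+2\langle\eta,Je\rangle
 +\tfrac16D^3c(0)[v,v,v]+\rho(v+e)+O(\|v\|^4).
\]
This proves~\eqref{eq:cubic} with both error estimates.

A change of action coordinates preserves the hypotheses and relabels the feasible points without changing their costs. We have shown that $E$ near zero does not depend on the small neighborhood used. Hence $E$ is unchanged near zero, and so is its cubic Taylor term $\chi$. In the Riemannian case use normal coordinates, where $c$ is quadratic and $D^2\Phi(0)=(\nabla d\Phi)_0$. The vector $\eta_D$ and the tangent vector $v_D$ depend only on $D$, $g_0$ and $d\Phi_0$, which gives the last formula.
\end{proof}

\begin{corollary}[Incomparable budget sets at a common Gram]\label{cor:separation}
Let two charts as above have the same $G$ and different cubic forms $\chi_1,\chi_2$. For every sufficiently small $b>0$, each has a protected response of cost less than $b$ that the other cannot reach at cost at most $b$.
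\end{corollary}
\begin{proof}
Cubic forms are odd, so some $d$ has $\delta=\tfrac12(\chi_2(d)-\chi_1(d))>0$. For small $b$, the equation
$\langle d,G^{-1}d\rangle t^2+\tfrac12(\chi_1(d)+\chi_2(d))t^3=b$
has a positive root and a negative root that tend to zero with $b$. At either root, $E_1(td)=b-\delta t^3+o(|t|^3)$ and $E_2(td)=b+\delta t^3+o(|t|^3)$. The two signs of $t$ give the two responses.
\end{proof}
For $p=x+y+ay^2$, $r=x$ and $c=x^2+y^2$, one finds $v_D=(D,-D)$, $\eta_D=(-D,2D)$, $G=1/2$ and $\chi(D)=2aD^3$. The corollary thus contains the incomparability assertion of \cite[Theorem~4.7]{wang}.

\section{Historical response outside the old range}\label{sec:history}
Return to the setting of Section~\ref{sec:linear}. The next statement is phrased in terms of the channels $S_0=H\iota_0M_0^{-1/2}$ and $\Lt=\Lambda W_{\calE}^{-1/2}$, for which~\eqref{eq:gram} reads $G=S_0S_0^*+\Lt\Lt^*$. Let $\Pi_0$ be the orthogonal projection onto $\calO_0=\overline{\Ran S_0}$. Put $\calO_\perp=\calO_0^\perp=\ker S_0^*$ and $N_{\rm irr}=(I-\Pi_0)\Lt$. Given a positive trace-class operator $R$ on a Hilbert space $\calH$ and a bounded $J_h:\calH\to\calE$, define
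\[
 Z_h=\Lt J_hR^{1/2},\qquad
 Z_\perp=(I-\Pi_0)Z_h=N_{\rm irr}J_hR^{1/2},\qquad
 \Bh=Z_\perp^*Z_\perp .
\]
We write $\HS$ for the Hilbert--Schmidt class and $\|\cdot\|_2$ for its norm. Below, $K$ ranges over $\HS(\calH,K_0)$.

\begin{theorem}[History-weighted residual; {\cite[Theorem~6.9]{wang}}]\label{thm:history}
The operator $\Bh$ is positive and trace class. List its positive eigenvalues with multiplicity as $\lambda_1\ge\lambda_2\ge\cdots$, followed by zeros if the list is finite.
\begin{enumerate}[label=(\roman*)]
\item One has
\[
 \Tr\Bh=\|Z_\perp\|_2^2=\min_{A\in\HS(\calH,\calO_0)}\|Z_h-A\|_2^2=\inf_K\|Z_h-S_0K\|_2^2 .
\]
The minimum occurs at $A=\Pi_0Z_h$. The infimum is attained exactly when $\Pi_0Z_h=S_0K$ for some $K$, as happens if $\Ran S_0$ is closed.
\item For each integer $m\ge0$,
\[
 \inf\bigl\{\|Z_h-S_0K-\Xi\|_2^2:K\in\HS(\calH,K_0),\ \Xi\in\HS(\calH,\calO_\perp),\ \rank\Xi\le m\bigr\}=\sum_{j>m}\lambda_j .
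\]
A singular-value truncation of $Z_\perp$ is an optimal $\Xi$. A minimizing pair exists exactly when $\Pi_0Z_h=S_0K$ for some $K$. The infimum is the same if $\Xi$ may take values anywhere in $\calO$.
\item The conditions $\Bh=0$, $N_{\rm irr}J_hR^{1/2}=0$ and $\Ran Z_h\subseteq\calO_0$ are equivalent. If $J_hR^{1/2}$ has dense range, they are also equivalent to $N_{\rm irr}=0$.
\item If $\Tr\Bh>0$, some $y\in\Ran(J_hR^{1/2})$ has $N_{\rm irr}y\ne0$. For every $b>0$, an action in $\calK$ of cost $b$ has response $\sqrt b\,\Lt y/\|y\|$, at distance $\sqrt b\,\|N_{\rm irr}y\|/\|y\|>0$ from $\calO_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The operators $Z_h$ and $Z_\perp$ contain the Hilbert--Schmidt factor $R^{1/2}$. So $\Bh$ is positive with finite trace $\|Z_\perp\|_2^2$. For $A\in\HS(\calH,\calO_0)$ and $\Xi\in\HS(\calH,\calO_\perp)$,
\begin{equation}\label{eq:pyth}
 \|Z_h-A-\Xi\|_2^2=\|\Pi_0Z_h-A\|_2^2+\|Z_\perp-\Xi\|_2^2 .
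\end{equation}
The operators $S_0K$ are dense in $\HS(\calH,\calO_0)$. Indeed, if $A$ is orthogonal to all of them, the choice $K=S_0^*A$ gives $S_0^*A=0$, so $A$ takes values in $\calO_0\cap\calO_\perp=\{0\}$. Taking $\Xi=0$ in~\eqref{eq:pyth} now proves (i), with $K=S_0^\dagger Z_h$ in the closed-range case.

For (ii), let $\Xi\in\HS(\calH,\calO)$ have rank at most $m$, and let $P$ project onto $(\ker\Xi)^\perp$. Both $(Z_\perp-\Xi)(I-P)$ and $(I-\Pi_0)(Z_h-S_0K-\Xi)(I-P)$ equal $Z_\perp(I-P)$. Take orthonormal eigenvectors $e_j$ for the positive $\lambda_j$ and put $t_j=\|Pe_j\|^2$, with $t_j=0$ when $\lambda_j=0$. Then $0\le t_j\le1$ and $\sum_jt_j\le m$, so
\[
 \sum_j\lambda_jt_j\le\sum_{j\le m}(\lambda_j-\lambda_{m+1})+m\lambda_{m+1}=\sum_{j\le m}\lambda_j .
\]
Hence $\|Z_\perp-\Xi\|_2^2$ and $\|Z_h-S_0K-\Xi\|_2^2$ are both at least
\[
 \|Z_\perp(I-P)\|_2^2=\sum_j\lambda_j(1-t_j)\ge\sum_{j>m}\lambda_j .
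\]
The truncation $\Xi=Z_\perp P_m$, where $P_m$ projects onto the span of those $e_j$ with $j\le m$, has $\|Z_\perp-\Xi\|_2^2=\sum_{j>m}\lambda_j$. Density and~\eqref{eq:pyth} give all of (ii).

Each condition in (iii) says that $Z_\perp=0$, and the dense-range assertion follows by continuity. For (iv), $Z_\perp\ne0$ supplies $y$. Since $F^*MF=W_{\calE}$ and $\bar HF=\Lambda$, the action $\sqrt b\,FW_{\calE}^{-1/2}y/\|y\|$ has cost $b$ and the stated response. Applying $I-\Pi_0$ gives the distance.
\end{proof}

\section{Synthesis}\label{sec:synthesis}
The Riesz vector $u_z$ carries the geometry at a fixed state. Its two components give the two terms of the Gram, and its norm gives the support function of the budget image. After a nonlinear constraint is straightened, the same vector lies within second order of the true minimizer and its cost lies within fourth order of the minimum. The cubic term can then be read from one Taylor expansion. It is independent of action coordinates because the minimum itself is.

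\appendix
\section{Specialization to whitened and Euclidean charts}\label{app:charts}
The second term of~\eqref{eq:gram} is $\Lt\Lt^*$ with $\Lt=\Lambda W_{\calE}^{-1/2}$. This channel is the response of the map $FW_{\calE}^{-1/2}$, which carries the reference norm of $\calE$ to the cost norm because $F^*MF=W_{\calE}$.

In finite dimensions with $M=I$, one has $M_0=I$ and $\iota_0\iota_0^*=P_{K_0}$. So $G_0=NN^*$ for $N=HP_{K_0}$. Let $Q:\R^r\to\calY$ be an isometry with range $\calE$, and write $Q=\iota_EU$ with $U:\R^r\to\calE$ orthogonal. Then
\[
 L:=\Lambda U=(\Psi-HC^\dagger B)Q,\qquad
 W:=U^*W_{\calE}U=I+Q^*B^*(C^\dagger)^*C^\dagger BQ ,
\]
and~\eqref{eq:gram} becomes $G=NN^*+LW^{-1}L^*$, the formula of \cite[Theorem~5.3]{hidden}.

\end{document}
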